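# Transferring Procedures for Independent $p$-Values to Average Significance Level Controlling Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many combination tests and false discovery bounds are calibrated on independent uniform $p$-values. We ask what happens to them when the null $p$-values are independent but control significance level only on average over the $m$ hypotheses. Without adjustment, a monotone symmetric test of any nominal level can reject with probability one. We show that a single adjustment repairs all such tests in finite samples, down to exponentially small levels. Apart from a factor close to one, it adds to $x=mp$ a term of order $\sqrt{x\log\log x}$, and this order cannot be improved. We also show that the ordered null $p$-values, multiplied by $m$, are jointly stochastically larger than a random walk with uniform steps. The false discovery rate (FDR) behaves differently. Among procedures whose oracle versions have FDR at most $q$ under independence, the worst-case FDR is asymptotic to $q\log(1/q)$ as $q\to0$.

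## 1 Introduction

Let $p_1,\ldots,p_m$ be $p$-values for $m$ hypotheses, of which those indexed by $\mathcal H_0$ are true. The classical requirement on these $p$-values is
$$P(p_i\le t)\le t\quad\text{for all }t\in[0,1],\ i\in\mathcal H_0. \tag{1}$$
Motivated by confidence intervals with average coverage, Armstrong (2022) replaced it with *average significance level* control:
$$\frac1m\sum_{i\in\mathcal H_0}P(p_i\le t)\le t\quad\text{for all }t\in[0,1]. \tag{2}$$
Such $p$-values are now also called compound $p$-values.

Armstrong proved a transfer theorem. If a permutation invariant procedure has an oracle version that controls FDR under (1) *and arbitrary dependence*, then it controls FDR under (2). The proof randomly permutes the null $p$-values, which destroys independence. He also showed that the requirement of arbitrary dependence cannot simply be dropped: the Benjamini and Hochberg (1995, BH) procedure can exceed its level under (2) with independent $p$-values.

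We ask whether there is nevertheless a transfer theorem for methods that rely on independence. For monotone symmetric tests, we find that there is. One transformation of the $p$-values, chosen without knowledge of the test or of the null distributions, restores the nominal level. This covers Fisher's and Stouffer's combinations, the one-sided higher criticism and Berk–Jones tests, and confidence envelopes for the number of false discoveries. We determine the order of the smallest such transformation. For FDR procedures applied without adjustment, we determine the worst-case inflation to first order. It is a factor $\log(1/q)$, and it does not grow with $m$.

Existing results under (2) and independence treat one procedure at a time. Barber and Samworth (2026) bound the FDR of BH by $1.93q$, and by $q+2q^2$ under the global null. Zhu, Barber and Ignatiadis (2026) study the support line procedure. Lee et al. (2026) observe that Bonferroni's procedure remains valid under (2), while Holm's does not.

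The literature on heterogeneous samples likewise compares particular statistics with their i.i.d. counterparts. Examples are a single count (Hoeffding, 1956), the crossing of a linear boundary (van Zuijlen, 1978) and the Kolmogorov–Smirnov statistic (Bretagnolle, 1981). Döhler and Roquain (2020) and Périer et al. (2026) derive particular false discovery bounds when the heterogeneous null distributions are known. We know of no earlier comparison that covers all monotone symmetric events with an asymptotically negligible adjustment.

Section 2 gives definitions and summarizes the results. Section 3 contains the finite sample results, and Section 4 the asymptotic lower bound. The two longer proofs are in the Supplementary Material.

## 2 Setup and Overview of Results

Write $m_0=\#\mathcal H_0$ and, for $t\ge0$,
$$V(t)=\sum_{i\in\mathcal H_0}I(p_i\le t),\qquad R(t)=\sum_{i=1}^m I(p_i\le t).$$
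Our maintained assumption is that
$$\text{condition (2) holds and }(p_i)_{i\in\mathcal H_0}\text{ are mutually independent.} \tag{3}$$
The non-null $p$-values may depend on the null $p$-values in any way. For a procedure with rejection set $\mathcal R$, the false discovery proportion is $\mathrm{FDP}=\#(\mathcal R\cap\mathcal H_0)/(\#\mathcal R\vee1)$, and the FDR is its expectation.

A Borel set $A$ is *decreasing* if $x\in A$ and $y\le x$ coordinatewise imply $y\in A$. A *monotone region* is a decreasing subset of $[0,1]^n$ that is invariant under permutations of the coordinates. Its *size* is its Lebesgue measure, which is its rejection probability under independent uniform $p$-values.

Throughout, $U_1,U_2,\ldots$ are independent uniform variables on $[0,1]$. The points of a unit rate Poisson process $N$ are $\Gamma_1<\Gamma_2<\cdots$. We write $\phi(y)=y\log y-y+1$.

Under (3), we show the following.

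* (i) One adjustment of the $p$-values, of iterated logarithm order, makes every monotone region valid at its nominal level (Section 3.1).
* (ii) Every monotone region can alternatively be recalibrated against a random walk with uniform steps, with no unspecified constants (Section 3.2).
* (iii) If the oracle version of a procedure controls FDR at level $q$ under independence, the procedure has FDR at most $q\log(1/q)+8q$. The leading term is sharp (Section 3.3).
* (iv) The order of the adjustment in (i) is optimal (Section 4).

## 3 Finite Sample Results

### 3.1 Level Control for Monotone Tests

For a constant $C$, define
$$g(x)=x+C\min\Big\{x,\sqrt{x\log\log(x+16)}\Big\},\qquad x\ge0. \tag{4}$$

**Theorem 3.1.** *There is a universal constant $C$ for which the following holds. Assume (3). Let $n\ge m_0\vee1$, $\alpha\in(0,1/2]$ and*
$$0<r\le\max\Big\{n/e,\ n-\sqrt{2n\log(1/\alpha)}\Big\}. \tag{5}$$
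*Put $\tilde p_i=\min\{1,g(mp_i)/r\}$, and let $\tilde p^{\,0}\in[0,1]^n$ consist of $(\tilde p_i)_{i\in\mathcal H_0}$ followed by $n-m_0$ ones. Then*
$$P(\tilde p^{\,0}\in A)\le\alpha$$
*for every monotone region $A\subseteq[0,1]^n$ of size at most $\alpha$.*

Taking $n=m$ and $r=(1-\varepsilon)m$ gives one adjustment that is valid for all tests and all levels $\alpha\in[e^{-\varepsilon^2m/2},1/2]$. The ratio $\tilde p_i/p_i$ is bounded, and it tends to one as $mp_i\to\infty$ and $\varepsilon\to0$. Taking $r=m/e$ covers every level in $(0,1/2]$.

The substance of the theorem is that $g$ does not depend on $\alpha$. If it could, concentration of the order statistics would suffice, but the resulting adjustment grows without bound as $\alpha\to0$. With (4), one can adjust once and then report the usual combined $p$-value, even when that $p$-value is very small.

The proof is in the Supplementary Material. Its main step concerns the probability that a Poisson process lies to the left of a given adjusted sample. We bound the reciprocal of this probability by a mixture of likelihood ratios with total weight close to one. Each likelihood ratio has expectation at most one under (3).

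**Corollary 3.1.** *Assume (3), and let $\alpha\in(0,1/2]$.*

*(a) Let $B$ be nondecreasing, and suppose that $\sum_{i\le m}I(U_i\le t)\le B(t)$ for all $t\in[0,1]$ with probability at least $1-\alpha$. If $r$ satisfies (5) with $n=m$, then*
$$P\Big(V(t)\le B\big(\min\{1,g(mt)/r\}\big)\text{ for all }t\in[0,1]\Big)\ge1-\alpha.$$

*(b) Let $S\subseteq\{1,\ldots,m\}$ be nonempty, and adjust with $n=\#S$. Applying a monotone region of size at most $\alpha$ to $(\tilde p_i)_{i\in S}$ gives a level $\alpha$ test of $S\subseteq\mathcal H_0$.*

*(c) If $r=n/e$ and $f\ge0$ is Borel, symmetric and nonincreasing, then $Ef(\tilde p^{\,0})\le2Ef(U_1,\ldots,U_n)$.*

*Proof.* For (a), the samples that violate the envelope form a monotone region. For (b), assumption (3) is inherited by subsets of $\mathcal H_0$. For (c), integrate over the regions $\{f>y\}$, bounding the probability by one when the size exceeds $1/2$. ∎

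The tests in (b) can serve as the local tests in closed testing (Goeman and Solari, 2011).

### 3.2 An Explicit Bound on the Null Distribution

The constant $C$ produced by our proof is large, and we have not tried to optimize it. The next result can be used directly.

**Theorem 3.2.** *Assume (3). Let $p^0_{(1)}\le\cdots\le p^0_{(m_0)}$ be the ordered null $p$-values, and let $S_k=U_1+\cdots+U_k$. For every decreasing $D\subseteq[0,\infty)^{m_0}$,*
$$P\big((mp^0_{(1)},\ldots,mp^0_{(m_0)})\in D\big)\le P\big((S_1,\ldots,S_{m_0})\in D\big).$$

The proof, in the Supplementary Material, identifies the null $p$-values with the completion times of jobs of uniform size at a single server. The comparison is then an instance of the optimality of uninterrupted service under increasing likelihood ratio service times (Righter and Shanthikumar, 1992). We include a direct argument for the case we need.

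Any monotone symmetric statistic can therefore be calibrated by simulating the walk. Since $S_k/k\to1/2$, this loses a factor of two in the $p$-values at large ranks. Theorem 3.1 removes that loss.

For example, let $\lambda=\log(1/\alpha)$ and $\psi=\log\{\lambda/(1-e^{-\lambda})\}$. Ville's inequality for the martingale $e^{k\psi-\lambda S_k}$ shows that, with probability at least $1-\alpha$,
$$V(t)\le(\lambda/\psi)(1+mt)\quad\text{for all }t.$$
At $\alpha=0.05$ the constant is about $2.61$. The corresponding constant of Katsevich and Ramdas (2020), under (1), is about $2.16$.

### 3.3 FDR Control

The FDP is not monotone in the null $p$-values, so it needs separate treatment. Consider a nonrandomized procedure such that, for every nonempty $\mathcal H_0$,
$$\mathrm{FDR}\le q\ \text{ whenever }p_1,\ldots,p_m\text{ are independent and }P(p_i\le t)\le \frac{mt}{m_0}\text{ for all }t,\ i\in\mathcal H_0. \tag{6}$$
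This is Armstrong's oracle condition restricted to independent $p$-values. As in his proof, the rescaled values $mp_i/m_0$ may exceed one. The BH procedure satisfies (6).

**Theorem 3.3.** *If a procedure satisfies (6) with $q\in(0,1)$, then under (3) its FDR is at most $q\{\log(1/q)+8\}$.*

*Proof.* Fix a vector $p$ at which the procedure makes $R\ge1$ rejections, and a set $S$ of $s\ge1$ rejected indices. Take $S$ as the set of true nulls. Let each of its coordinates independently equal $p_i$ with probability $\min\{1,mp_i/s\}$, and equal one otherwise. Hold the other coordinates fixed. Condition (6) gives
$$\frac sR\prod_{i\in S}\min\{1,mp_i/s\}\le q. \tag{7}$$

Suppose $R<1/q$. Then (7) with $s=1$ shows that every rejected index has $mp_i\le qR<1$. Hence
$$\mathrm{FDP}\le\sum_{i\in\mathcal H_0}\min\{1,q/(mp_i)\}\,I(mp_i<1).$$
By (2), the right side has expectation at most $\int_0^1\min\{1,q/x\}\,dx=q+q\log(1/q)$.

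Suppose $R\ge1/q$, and put $j=\lfloor qR\rfloor\ge1$. By (7) with $s=j+1$, at most $j$ rejected indices have $mp_i\ge j+1$. Hence
$$\mathrm{FDP}\le\frac{j+V((j+1)/m)}{j/q}\le q+2q\sup_{k\ge2}\frac{V(k/m)}k,$$
where $k$ ranges over the integers. Chernoff's bound gives $P(V(k/m)\ge yk)\le e^{-k\phi(y)}$ for $y\ge1$. Since $\phi(y)\ge1+y-e$, the supremum has expectation at most $e+\sum_{k\ge2}e^{-k}/k<3$. Adding the two bounds completes the proof. ∎

The following example shows that the leading term is sharp. The procedure in it is permutation invariant and monotone, and it always rejects a subset of what BH rejects.

Let $q\le1/e$, $J=\lfloor1/(q\log(1/q))\rfloor$ and $m\ge2J$. Let $\hat k$ be the largest $k\in\{1,\ldots,J\}$ with
$$R(qk/m)\ge k\quad\text{and}\quad R((J+k-1)/m)\ge J+k-1. \tag{8}$$
Reject when $p_i\le q\hat k/m$, and reject nothing if there is no such $k$.

Condition (6) follows from the self-consistency argument of Blanchard and Roquain (2008). Fix all $p$-values but the null $p_i$, and let $t^*$ be the supremum of the values at which $i$ is rejected. Since $\hat k$ is nonincreasing in $p_i$, rejection of $i$ implies $\#\mathcal R\ge\hat k\ge mt^*/q$. Rejection has probability at most $mt^*/m_0$, so $i$ contributes at most $q/m_0$ to the FDR.

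Now let $\mathcal H_0=\{1,\ldots,J\}$. Independently for $i\le J$, let $mp_i=qi$ with probability $q$, and $mp_i=J+i$ otherwise. This satisfies (3). Place $J-1$ non-null $p$-values at $2q/m,\ldots,Jq/m$, and the rest at one.

Let $O=\{i\le J:mp_i=qi\}$. The first condition in (8) holds exactly when $O$ has an element at most $k$. The second holds exactly when $O$ has an element at least $k$. So if $O$ is nonempty, then $\hat k=\max O$ and $\mathrm{FDP}=\#O/(\hat k-1+\#O)\ge1/\hat k$. It follows that
$$\mathrm{FDR}\ge\sum_{k=1}^J\frac{q(1-q)^{J-k}}k\ge q(1-qJ)\log(J+1)\ge q\{\log(1/q)-\log\log(1/q)-1\}.$$

The constant factor bound of Barber and Samworth (2026) therefore does not extend to monotone self-consistent procedures. The order $q\log(1/q)$ also appears in Su (2018) under (1), where it is attained by non-null $p$-values that depend on the null ones. Here all the $p$-values are independent.

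## 4 Asymptotic Results

We now let $m\to\infty$ and show that the iterated logarithm in (4) is necessary, even at a single level. Consider any nondecreasing adjustments $a_m:[0,1]\to[0,1]$, and put
$$\bar g(k)=\limsup_{m\to\infty}\,m\,a_m(k/m),\qquad k=1,2,\ldots$$

**Theorem 4.1.** *Suppose that*
$$\limsup_{k\to\infty}\frac{\bar g(k)-k}{\sqrt{2k\log\log k}}<1. \tag{9}$$
*For each $\alpha\in(0,1)$ and all large $m$, there are a monotone region $A$ of size at most $\alpha$ and $p$-values satisfying (3), with $m_0=m$, such that $(a_m(p_1),\ldots,a_m(p_m))\in A$ with probability one.*

*Proof.* By (9) and the law of the iterated logarithm, almost surely $\Gamma_k>\bar g(k)+1$ for some $k$. Choose $K$ with $P(\Gamma_k\le\bar g(k)+1\text{ for all }k\le K)<\alpha$, and set
$$A=\{u\in[0,1]^m:mu_{(k)}\le\bar g(k)+1\text{ for all }k\le K\}.$$
The first $K$ uniform order statistics, multiplied by $m$, converge in law to $(\Gamma_1,\ldots,\Gamma_K)$. So $A$ has size below $\alpha$ for large $m$. The constants $p_i=i/m$ satisfy (3), and their adjusted values lie in $A$ for large $m$. ∎

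Leaving the $p$-values unadjusted gives $\bar g(k)=k$, so a test of arbitrarily small nominal level can reject with certainty. For the adjustment of Theorem 3.1 with $n=m$ and $r/m\to1$, the left side of (9) equals $C/\sqrt2$. The two theorems thus determine the order of the adjustment. We do not know the best constant.

## A Supplementary Material

### A.1 Proof of Theorem 3.1

Lemmas S1 and S2 concern a single interval. Lemma S3 combines the intervals into a Poisson version of the theorem, from which the theorem follows.

Let $\omega$ be a finite multiset in a bounded interval $I$. For a constant $b\ge1$ and a step function $z\ge b$ on $I$, the Poisson likelihood ratio of rate $z$ to rate $b$ is
$$\mathrm{LR}_{z,b}(\omega)=\exp\Big\{-\int_I(z-b)\Big\}\prod_{x\in\omega}\frac{z(x)}b.$$
A *$b$-mixture of weight $W$* is a countable sum $\sum_kw_k\mathrm{LR}_{z_k,b}$ with $z_k\ge b$, $w_k\ge0$ and $\sum_kw_k\le W$. The $w_k$ and $z_k$ may not depend on $\omega$.

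Let $\ell=2^j-1$ and $\omega\subset(0,\ell]$, and let $v(t)$ count the points of $\omega$ in $(0,t]$. Define
$$M(s)=\max_{t\in\{0,\ldots,\ell\}}\{v(t)-st\},\qquad L(v;\gamma)=\int_1^\infty(M(s)-\gamma s)_+\,\frac{ds}s.$$
The quantity $L$ is a penalized maximum log likelihood ratio over decreasing rates. Bounding a maximized likelihood by a mixture through chaining is familiar from universal prediction (Cesa-Bianchi and Lugosi, 2001). We need a version whose total weight is close to one.

**Lemma S1.** *Let $\eta_1,\ldots,\eta_j>0$, $\sigma_d=\eta_1+\cdots+\eta_d$ and $\kappa_d=\eta_d^2/\{4(\sigma_d+2^d)\}$. Then $e^{L(v;\sigma_j)}$ is bounded, for all $\omega$, by a $1$-mixture on $(0,\ell]$ of weight $\prod_{d=1}^j(1-e^{-\kappa_d})^{-2^{j-d}}$.*

*Proof.* For a block of integers $B=\{u,\ldots,u+2^d-1\}$ and $b\ge1$, put
$$M_B(s)=\max_{t\in B}\{v(t)-v(u)-s(t-u)\},\qquad L_B(b)=\int_b^\infty(M_B(s)-\sigma_ds)_+\,\frac{ds}s,$$
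with $\sigma_0=0$. We show by induction on $d$ that, for every $b\ge1$, the function $e^{L_B(b)}$ is bounded by a $b$-mixture on $(u,u+2^d-1]$ of weight $W_d$. Here $W_0=1$ and $W_d=W_{d-1}^2/(1-e^{-\kappa_d})$. For $d=0$ this holds because $L_B=0$.

For $d\ge1$, write $h=2^{d-1}$, $\eta=\eta_d$, $\sigma=\sigma_d$ and $\sigma'=\sigma_{d-1}$. Let $B_1,B_2$ be the two halves of $B$, and let $\nu=v(u+h)-v(u)$. Then
$$M_B=\max\{M_{B_1},G\},\qquad G(s)=\nu-sh+M_{B_2}(s).$$
The slopes of $M_{B_1}$ and $M_{B_2}$ lie in $[-(h-1),0]$. Hence $G$ and $G-M_{B_1}$ are both nonincreasing and $2h$-Lipschitz.

Put $\delta=\eta/\{2(\sigma+2h)\}$ and $b_k=b+k\delta$. Let $k\ge0$ be the least integer such that
$$(M_B(s)-\sigma s)_+\le(M_{B_1}(s)-\sigma's)_+\quad\text{for all }s\ge b_k. \tag{S1}$$
It exists because $M_B(s)=0$ for large $s$.

If $k\ge1$, the inequality in (S1) fails at some $s_0\ge b_{k-1}$. This forces $G(s_0)>M_{B_1}(s_0)$ and $G(s_0)>\sigma s_0$. Every $s\in[b,b_k]$ satisfies $s\le s_0+\delta$, so the Lipschitz bounds give
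$$G(s)-M_{B_1}(s)\ge-\eta/2,\qquad G(s)-\sigma s\ge-\eta/2.$$
Using $s\ge1$, we obtain on $[b,b_k]$
$$(M_B(s)-\sigma s)_+\le G(s)-\sigma s+\frac\eta2\le\nu-sh-\frac{\eta s}2+(M_{B_2}(s)-\sigma's)_+. \tag{S2}$$

Integrate (S1) and (S2) against $ds/s$. Since $\eta\delta/2=\kappa_d$, this yields
$$L_B(b)\le-k\kappa_d+\big[\nu\log(b_k/b)-h(b_k-b)\big]+L_{B_1}(b_k)+L_{B_2}(b),$$
which also holds when $k=0$. The bracket is the log likelihood ratio of rate $b_k$ to rate $b$ on $(u,u+h]$.

For each fixed $k$, apply the induction hypothesis to the last two terms and use the chain rule for likelihood ratios. The exponential of the right side is then bounded by a $b$-mixture of weight $e^{-k\kappa_d}W_{d-1}^2$. Summing these mixtures over all $k\ge0$ gives a bound valid for every $\omega$, with weight $W_d$. ∎

The next lemma is a change of measure bound. The new rate is essentially the slope of a least concave majorant of $v$, as in Grenander's estimator.

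**Lemma S2.** *If $\gamma>0$ and $\epsilon:=\exp\{-\gamma^2/(2\ell+8\gamma)\}\le1/2$, then for every $v$,*
$$P\big(N(t+4\gamma)\ge v(t)\text{ for }t=0,\ldots,\ell\big)\ge(1-\epsilon)e^{-L(v;\gamma)}.$$

*Proof.* For $s\ge1$, let $H(s)=(M(s)-3\gamma s)_+$. This function is convex, piecewise linear and eventually zero. Minus its right derivative, denoted $\tau(s)$, is nonincreasing with values in $[0,\ell+3\gamma]$. Define the nonincreasing function
$$z(y)=1+\mathrm{Leb}\{s\ge1:\tau(s)>y\},\qquad 0\le y\le\ell+3\gamma,$$
and put $z_0=z(0)$. Then $\int(z-s)_+=\int_s^\infty\tau=H(s)$ for $s\ge1$, and $H>0$ on $[1,z_0)$. Consequently
$$\int\phi(z)=L(v;3\gamma),\qquad L(v;\gamma)\ge L(v;3\gamma)+2\gamma(z_0-1). \tag{S3}$$
For $t\in\{0,\ldots,\ell\}$, taking $s=z(t+3\gamma)$ gives
$$\int_0^{t+3\gamma}z=s(t+3\gamma)+H(s)\ge v(t). \tag{S4}$$

Let $\Theta=\ell+4\gamma$. Under a new measure $Q$, let $N$ have rate $\rho=\sqrt{z_0}$ on $[0,\gamma)$ and rate $\rho(y)=z(y-\gamma)$ on $[\gamma,\Theta]$. By (S4), $E_QN(t+4\gamma)\ge v(t)+\gamma\sqrt{z_0}$.

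A Poisson process with total mean $\mu$ falls $x$ or more below its mean function with probability at most $e^{-x^2/(2\mu)}$, by the exponential maximal inequality. Here $\mu\le z_0\Theta$. So the event $\mathcal E$ in the lemma has $Q(\mathcal E)\ge1-\epsilon\ge1/2$.

Let $Y=\log(dQ/dP)$. For $y\ge1$ we have $\phi(\sqrt y)\le y-1$ and $\sqrt y\log y\le y-1$. Also, $\epsilon\le1/2$ implies $\Theta\le\gamma^2$. Therefore
$$E_QY=\int\phi(\rho)\le L(v;3\gamma)+\gamma(z_0-1),\qquad \mathrm{Var}_QY=\int\rho\log^2\rho\le\gamma^2(z_0-1)^2.$$
By the Cauchy–Schwarz inequality and (S3),
$$E_Q[Y\mid\mathcal E]\le E_QY+\sqrt{\mathrm{Var}_QY\cdot Q(\mathcal E^c)/Q(\mathcal E)}\le L(v;\gamma).$$
Jensen's inequality now gives $P(\mathcal E)=Q(\mathcal E)E_Q[e^{-Y}\mid\mathcal E]\ge(1-\epsilon)e^{-L(v;\gamma)}$. ∎

For a decreasing set $D\subseteq[0,\infty]^n$, say that a multiset *lies in* $D$ if the increasing vector of its $n$ smallest elements belongs to $D$. The vector is padded with $\infty$ if necessary.

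**Lemma S3.** *There is a universal $C$ in (4) with the following property. Let $X_1,\ldots,X_{m_0}$ be independent variables in $[0,\infty)$ with $\sum_iP(X_i\le x)\le x$ for all $x\ge0$. If $D$ is decreasing and $\pi:=P((\Gamma_1,\ldots,\Gamma_n)\in D)\le3/4$, then*
$$P\big(\{g(X_1),\ldots,g(X_{m_0})\}\text{ lies in }D\big)\le\pi/2.$$

*Proof.* Let $\Lambda(x)=\sum_iP(X_i\le x)$. Replace each $X_i$ by $\Lambda(X_i-)+\xi_i\{\Lambda(X_i)-\Lambda(X_i-)\}$, using fresh independent uniforms $\xi_i$. This randomized probability integral transform preserves independence and does not increase any $X_i$. We may therefore assume that the laws of the $X_i$ sum to Lebesgue measure on $[0,m_0]$. Write $\omega_0$ for the sample points in $[0,1]$ and $\omega_1$ for the others.

*Step 1: constants.* For $1\le d\le j$ and a constant $a$, put
$$\eta_{j,d}=a\sqrt{\log(j+1)}\,2^{(j+d)/4},\qquad \gamma_j=\sum_{d=1}^j\eta_{j,d},\qquad \ell_j=2^j-1.$$
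Let $W^{(j)}$ and $\epsilon_j$ be the corresponding weight in Lemma S1 and error in Lemma S2. The sum $\eta_{j,1}+\cdots+\eta_{j,d}$ is at most $7\eta_{j,d}$. So the exponent $\kappa_d$ in Lemma S1 is at least
$$k_{j,d}=\min\Big\{\frac{a\sqrt{\log(j+1)}\,2^{(j+d)/4}}{56},\ \frac{a^2\log(j+1)\,2^{(j-d)/2}}8\Big\}.$$
Likewise $\epsilon_j\le e^{-k_{j,j}}$. Moreover,
$$\sum_{j\ge1}\sum_{d=1}^j2^{j-d}e^{-k_{j,d}}\le\sum_{j\ge1}2^je^{-a2^{j/4}/70}+\sum_{j\ge1}\sum_{i\ge0}2^i(j+1)^{-a^22^{i/2}/8},$$
which tends to zero as $a\to\infty$. Fix $a$ so that every $\epsilon_j\le1/2$ and $\prod_jW^{(j)}/(1-\epsilon_j)\le1.01$.

Let $T_0=1$ and $T_j=T_{j-1}+\ell_j$, so that $T_{j-1}\ge2^{j-1}$. Since $\gamma_j\le7a\sqrt{2^j\log(j+1)}$, we can fix $C$ so that
$$g(x)\ge100x\ \text{ on }[0,1],\qquad g(x)\ge x+100+4\sum_{i\le j}\gamma_i\ \text{ on }(T_{j-1},T_j]\text{ for all }j. \tag{S5}$$

*Step 2: points above one.* Cover $(1,m_0]$ by finitely many intervals $(T_{j-1},T_j]$. To the $j$th, assign the $j$th of a sequence of consecutive intervals on the Poisson time axis, starting at $100$ and having lengths $\ell_j+4\gamma_j$.

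Fix $\omega_1$, and apply Lemma S2 to each pair of intervals. The resulting events are independent. When they all occur, (S5) gives
$$N(g(x))-N(100)\ge\#(\omega_1\cap(1,x])\quad\text{for all }x>1. \tag{S6}$$
By Lemmas S1 and S2, the probability of (S6) is at least $1/Z(\omega_1)$, where $Z\ge1$ is a $1$-mixture of weight $1.01$.

All rates in $Z$ are at least one, so $Z$ does not decrease when points are added. For each such rate $z$, extended by one outside its interval, independence gives
$$E\prod_iz(X_i)=\prod_i\{1+E(z(X_i)-1)\}\le\exp\int(z-1).$$
Thus $E[Z(\omega_1)-1]\le0.01$.

*Step 3: points below one.* Let $\Pi$ be a unit rate Poisson process on $[0,1]$. Suppose that $f\ge0$, and that $H\ge0$ does not decrease when points are added. Then
$$E[f(\omega_0)H(\omega_1)]\le e\,Ef(\Pi)\,EH(\omega_1). \tag{S7}$$
To see this, split according to $S=\{i:X_i\le1\}$. By independence and the monotonicity of $H$, the term for $S$ is at most
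$$E\big[f(X_S)I(X_S\in[0,1]^S)\big]\,EH(\omega_1).$$
The first factors, summed over $\#S=k$, are at most $(k!)^{-1}\int_{[0,1]^k}f$. Summing these bounds over $k\ge0$ gives $e\,Ef(\Pi)$.

*Step 4: conclusion.* For a finite $y\subset[0,1]$, let $u(y)$ be the probability that $100y\cup\{\Gamma_k:\Gamma_k>100\}$ lies in $D$. If the adjusted sample lies in $D$, then (S5) and (S6) imply $u(\omega_0)\ge1/Z(\omega_1)$. In that case, either $u(\omega_0)\ge7/8$ or $8u(\omega_0)\{Z(\omega_1)-1\}\ge1$. By (S7), the probability in the lemma is at most
$$e\beta+0.08e\,Eu(\Pi),\qquad\text{where }\beta=P(u(\Pi)\ge7/8).$$

Now $\pi=Eu(\Pi_1\cup\cdots\cup\Pi_{100})$ for independent copies of $\Pi$, and $u$ does not decrease when points are added. Hence $Eu(\Pi)\le\pi$ and $\pi\ge\frac78(1-e^{-100\beta})$. Since $\pi\le3/4$, the latter gives $100\beta\le-\log(1-8\pi/7)\le8\pi$. The total is at most $0.16e\pi\le\pi/2$. ∎

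To prove Theorem 3.1, it suffices to take $r$ equal to the upper bound in (5). Set $X_i=mp_i$ for $i\in\mathcal H_0$, and
$$D=\{y\in[0,\infty]^n:(\min\{1,y_k/r\})_{k\le n}\in A\}.$$
Given $\Gamma_{n+1}=s$, the first $n$ Poisson points form an ordered uniform sample on $[0,s]$. They lie in $D$ with probability at most $\alpha$ if $s\ge r$. If $s<r$, the probability is at most $\min\{1,(r/s)^n\alpha\}$.

If $r=n-\sqrt{2n\log(1/\alpha)}$, the bound $P(\Gamma_n\le n-x)\le e^{-x^2/(2n)}$ gives $P(\Gamma_{n+1}<r)\le\alpha$. Hence $\pi\le2\alpha-\alpha^2$. If $r=n/e$, Stirling's inequality gives
$$\pi\le\alpha+\alpha\int_0^r\Big(\frac rs\Big)^n\frac{s^ne^{-s}}{n!}\,ds\le\alpha\Big(1+\frac{r^n}{n!}\Big)\le1.4\alpha.$$
In both cases $\pi\le\min\{2\alpha,3/4\}$, and Lemma S3 gives $P(\tilde p^{\,0}\in A)\le\alpha$. ∎

### A.2 Proof of Theorem 3.2

Number the null hypotheses $1,\ldots,n$, where $n=m_0$, and let $F_i$ be the distribution function of $mp_i$. Fix an integer $K$, and put $x_{ik}=F_i^{-1}(k/K)$ for $k=1,\ldots,K$. Sort the $nK$ pairs $(i,k)$ by $x_{ik}$, keeping pairs with the same $i$ in increasing order of $k$. By (2), the rank $\rho(i,k)$ satisfies
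$$\rho(i,k)/K\le\sum_lF_l(x_{ik})\le x_{ik}. \tag{S8}$$

Let $J_i=\lceil KU_i\rceil$. We claim that the ordered values of $\rho(1,J_1),\ldots,\rho(n,J_n)$ are jointly stochastically larger than the partial sums of $J_1,\ldots,J_n$. As $K\to\infty$, we have $x_{iJ_i}\to F_i^{-1}(U_i)$ and $J_i/K\to U_i$ almost surely. Stochastic order is preserved under weak limits, so the claim and (S8) imply the theorem.

To prove the claim, regard $J_i$ as the size of job $i$. A server offers this job one unit of service at each of the steps $\rho(i,1)<\cdots<\rho(i,K)$. The job finishes at step $\rho(i,J_i)$. The claim says that, for any such fixed schedule, serving the jobs one after another gives stochastically earlier completion times.

We use induction on $n$, the case $n=1$ being immediate. Job $n$ is independent of the others. By the induction hypothesis, completions become stochastically earlier if each step not assigned to job $n$ goes to the first unfinished job among $1,\ldots,n-1$. They become earlier again if idle steps are skipped. Under the resulting rule, at most two jobs are eligible for service at any time, and all other unfinished jobs are untouched.

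Consider such a rule from a state where the two eligible jobs have independent residual sizes, uniform on $\{1,\ldots,a\}$ and $\{1,\ldots,b\}$, with $a\le b\le K$. The *benchmark* serves the first to completion, then the second, and then the untouched jobs. We show that the benchmark is stochastically earlier, by a second induction on the largest possible remaining work.

After the first step, either the rule serves the remaining jobs one at a time, or the induction hypothesis lets us replace its continuation by the benchmark for the new state. Ties are broken in favor of the original pair. In either case, the modified rule finishes that pair first, at a time $\sigma$ equal to the sum of their residual sizes. It then serves the untouched jobs in turn. It remains only to compare the first completion times given $\sigma$.

Given $\sigma$, the pair of residual sizes is uniform over some number $c$ of possibilities. Under the benchmark, the first completion time is uniform on the $c$ consecutive integers starting at $\max\{1,\sigma-b\}$. Under the modified rule, it is at least $\max\{1,\sigma-b\}$, because the other job needs at most $b$ further units.

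The $c$ possibilities also give distinct first completion times under the modified rule. Indeed, the order of service before the first completion is deterministic, so that time identifies both the job that finished and its size. The first completion is therefore stochastically later than under the benchmark. This completes both inductions. ∎
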